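\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\g}{\gamma}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Confinement of Stochastic Gradient Descents: Sharp Thresholds For Uniform And Stratified Batches}
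\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $\kappa$-confinement keeps a Riemannian stochastic gradient descent with batch size one in a compact set for all learning rates $\g_t\leq\kappa$. We determine how much of this survives batching. For small non-increasing rates, batch sizes $b_t$ and a starting point below the confining level, the probability of leaving the set is $O(\sum\g_t^3/b_t)$ under uniform sampling, if the confinement and the retraction are $C^3$. It is $O(\sum\g_t^2/b_t)$ under proportional stratified sampling. One sum of four smooth losses on Euclidean $\R^3$ shows that both series are sharp. Although it is confined at batch size one, its iterates tend to infinity almost surely under uniform sampling if $b_t\geq2$ and the first series diverges, and under a suitable stratification if the second diverges. In dimensions one and two, small rates need no summability condition.
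\end{abstract}

\maketitle

\section{Background}

\subsection{Wu's confinement theorem}

The convergence theorems of Bonnabel \cite[Theorem 2]{Bonnabel} and Wu \cite{Wu} for Riemannian stochastic gradient descents require the iterates to stay in a compact set. Confinements are a way to verify this in advance. They were developed in \cite{XYW,YXW} from conditions of Bottou \cite{Bottou} and Bonnabel. We begin with the two variants that concern us.

Let $\M$ be a smooth Riemannian manifold with a retraction $R$, that is, a $C^2$ map $R:T\M\to\M$ whose restrictions $R_x$ to the tangent spaces satisfy $R_x(\mathbf 0)=x$ and $dR_x|_{\mathbf 0}=\mathrm{id}$. Let $\{H(\bullet,\omega)\}_{\omega\in\Omega}$ be a family of vector fields that is uniformly bounded on each compact set. Write $C_x$ for the convex hull of $\{H(x,\omega)\mid\omega\in\Omega\}$.

\begin{definition}\cite[Definition 2.12]{Wu}\label{def-conf}
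Let $\kappa>0$ and $\rho_0<\rho_1$. A $C^2$ function $\rho:\M\to\R$ with compact sublevel sets is a \emph{$\kappa$-confinement} of $H$ with levels $\rho_0,\rho_1$ if
\begin{align}
\rho(R_x(-s\bv))&\leq\rho_1 &&\text{when }\rho(x)\leq\rho_0,\label{eq-conf-1}\\
\ip{\nabla\rho(x)}{\bv}&\geq\max\left\{0,\ \tfrac{\kappa}{2}\Hess(\rho\circ R_x)|_{-s\bv}(\bv,\bv)\right\} &&\text{when }\rho_0\leq\rho(x)\leq\rho_1,\label{eq-conf-2}
\end{align}
for all $s\in[0,\kappa]$ and all $\bv=H(x,\omega)$. It is a \emph{batch $\kappa$-confinement} if the same holds for all $\bv\in C_x$. In both cases we put $K=\{x\in\M\mid\rho(x)\leq\rho_1\}$.
\end{definition}

\begin{theorem}\cite[Proposition 2.13]{Wu}, \cite[Lemma 2.9]{YXW}\label{THM-Wu}
Let $x_0\in K$ and $x_{t+1}=R_{x_t}(-\g_t\bg_t)$, where $0<\g_t\leq\kappa$. Then $\{x_t\}_{t=0}^\infty\subset K$ in each of the following cases:
\begin{enumerate}
\item $\rho$ is a $\kappa$-confinement and each $\bg_t$ has the form $H(x_t,\omega)$;
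\item $\rho$ is a batch $\kappa$-confinement and each $\bg_t$ belongs to $C_{x_t}$.
\end{enumerate}
\end{theorem}

Case (2) is Wu's tool for varying batch sizes with adaptive learning rates. It treats sampling with repetitions, sampling without repetitions and stratified sampling alike. Its price is a hypothesis on the whole convex hull. The inequality $\ip{\nabla\rho}{\bv}\geq0$ passes to convex combinations, but the Hessian inequality need not. Wu reports that the $\kappa$-confinements of regularized low-rank approximation do turn out to be batch $\kappa$-confinements. One may therefore ask whether a $\kappa$-confinement is always enough for batches, perhaps after decreasing $\kappa$.

\subsection{Batch sizes and stability}

There are reasons to expect so. In a Euclidean space a batch step is an average of single-sample steps, so a convex set that is invariant at batch size one is invariant at every batch size. This applies to least squares with small steps, where boundedness for every order of the samples goes back to \cite{ADW,Meshulam}, because affine steps preserve the convex hull of an invariant set. See \cite{BT} for a recent extension of these boundedness theorems. Mulayoff and Michaeli \cite{MM} proved that the mean square linear stability threshold at a minimum is non-decreasing in the batch size. Stratified sampling \cite{ZZ} is designed to lower the variance further.

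The work closest to our mechanism concerns the slow drift that noise causes along a manifold of minimizers. See Katzenberger \cite{Katzenberger}, Blanc, Gupta, Valiant and Valiant \cite{BGVV}, and Li, Wang and Arora \cite{LWA}. Relatedly, Kunin et al.\ \cite{KSGYT} describe how finite steps break the conservation laws of the gradient flow. These effects have order $\g^2$ per step and are already present at batch size one. In our example, single-sample steps obey a local conservation law exactly, and averaging is what breaks it. We borrow the use of label noise from \cite{BGVV}, and the perturbed Lyapunov function method from stochastic approximation \cite{KY}.

\subsection{Contributions}

We answer the question in the negative and find the exact conditions that replace the batch hypothesis. Learning rates below are small, and they are non-increasing except in item (4).
\begin{enumerate}
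\item With only a $\kappa$-confinement and $\rho(x_0)<\rho_1$, the probability of leaving $K$ is $O(\sum\g_t^2/b_t)$ for proportional stratified sampling. For uniform sampling it is $O(\sum\g_t^3/b_t)$ when $\rho$ and $R$ are $C^3$ (Theorem \ref{THM-upper}). The cubic bound can fail for a $C^2$ retraction (Proposition \ref{prop-C2}).
\item We construct one problem on Euclidean $\R^3$ that matches both bounds (Theorem \ref{THM-example}). This gives necessary and sufficient conditions for Wu's three schemes with $b_t\geq2$, subject to divisibility restrictions for two of them (Corollary \ref{cor-thresholds}). The schemes are not equivalent: stratification, which cannot increase the variance, shortens the expected exit time from order $b/\g^3$ to order $b/\g^2$.
\item In this problem single samples and full batches are both confined, while switching between them can send the iterates to infinity. Also, Wu's adaptive convergence theorem can fail at batch size two if its compactness assumption is replaced by a $\kappa$-confinement, however small the initial rate is (Corollary \ref{cor-examples}).
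\item Three is the least possible dimension. On curves and surfaces a $\kappa$-confinement controls all batches when $\rho(x_0)<\rho_1$ (Theorem \ref{THM-surfaces}).
\end{enumerate}
Our positive results concern confinement only. We make no claim about convergence for rates that are not square summable.

\section{Confinement Theorems}\label{sec-THM}

We state the results here and prove them in Section \ref{sec-proofs}.

\subsection{Batch forming schemes}

Let $\mu$ be a probability measure on $\Omega$. We write $\nu(h)$ for the integral of $h$ against a measure $\nu$.

\begin{definition}\label{def-batch}
A \emph{batch} is a random probability measure $\nu=\sum_{j=1}^n w_j\delta_{\omega_j}$, whose weights and points are random variables, such that $\E\,\nu(h)=\mu(h)$ for every bounded measurable $h:\Omega\to\R$. It has \emph{variance factor} $v\in[0,1]$ if
\[
\Var(\nu(h))\leq v\,\Var_\mu(h)\quad\text{for every such }h.
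\]
It is \emph{homogeneous} with factor $v$ if equality always holds.
\end{definition}

By Jensen's inequality, every batch has variance factor $1$. The standard variance formulas of sampling theory give the following for the schemes in \cite[Corollaries 2.7, 2.9 and 2.11]{Wu}.
\begin{itemize}
\item \emph{Uniform sampling with repetitions} averages $b$ independent samples from $\mu$. It is homogeneous with $v=1/b$.
\item \emph{Uniform sampling without repetitions} averages a uniformly random $b$-element subset of $N\geq2$ equally likely samples. It is homogeneous with $v=\frac{N-b}{b(N-1)}\leq\frac1b$.
\item \emph{Stratified sampling} partitions $\Omega$ into strata $\Omega_j$, draws $b^{(j)}$ independent samples from each, and gives them weight $\mu(\Omega_j)/b^{(j)}$. It has variance factor $\max_j\mu(\Omega_j)/b^{(j)}$. It is \emph{proportional} of size $b$ if $b^{(j)}=b\,\mu(\Omega_j)$, and then this factor is $1/b$. In general it is not homogeneous.
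\end{itemize}

\subsection{Two upper bounds}

\begin{assumption}\label{assumption-problem}
\begin{enumerate}
\item $H:\M\times\Omega\to T\M$ is measurable and is bounded over each compact subset of $\M$.
\item $F:\M\to\R$ is $C^1$ and $\mu(H(x,\bullet))=\nabla F(x)$ for all $x$.
\item $\nabla F$ is locally $R$-Lipschitz: on each compact subset of $T\M$, $\|\nabla(F\circ R_x)(\bv)-\nabla F(x)\|$ is at most a constant times $\|\bv\|$.
\item $\rho$ is a $\kappa$-confinement of $H$ with levels $\rho_0<\rho_1$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{assumption-descent}
\begin{enumerate}
\item $\{\nu_t\}_{t=0}^\infty$ are independent batches with variance factors $v_t$.
\item $\{\g_t\}_{t=0}^\infty$ is positive and non-increasing. It is deterministic unless stated otherwise.
\item $x_0$ is a fixed point with $\rho(x_0)<\rho_1$, and
\[
x_{t+1}=R_{x_t}(-\g_t\bg_t),\qquad \bg_t=\nu_t(H(x_t,\bullet)).
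\]
\end{enumerate}
We write $\tau=\inf\{t\mid x_t\notin K\}$.
\end{assumption}

\begin{theorem}\label{THM-upper}
Under Assumptions \ref{assumption-problem} and \ref{assumption-descent}, there are constants $C,\g_*>0$, independent of the rates and the batches, such that the following hold whenever $\g_0\leq\g_*$.
\begin{enumerate}[1.]
\item $\Prob(\tau\leq T)\leq C\sum_{t<T}\g_t^2v_t$ for every $T$.
\item If $\rho$ and $R$ are $C^3$ and each $\nu_t$ is homogeneous with factor $v_t$, then
\[
\Prob(\tau\leq T)\leq C\sum_{t<T}\g_t^3v_t\quad\text{for every }T.
\]
\item If $\sum_t\g_t^2\leq\g_*^2$, then $\tau=\infty$ on every run.
\end{enumerate}
\end{theorem}

Part 3 is essentially the first conclusion of \cite[Proposition 2.13]{Wu}. We include it because we will show that it is sharp as well. In low dimensions none of these series matters.

\begin{theorem}\label{THM-surfaces}
Let $\dim\M\leq2$, let $\rho$ be a $\kappa$-confinement of $H$, and let $\rho(x_0)<\rho_1$. There is a $\kappa'>0$ such that every sequence $x_{t+1}=R_{x_t}(-\g_t\bg_t)$ with $\bg_t\in C_{x_t}$ and $0<\g_t\leq\kappa'$ stays in $K$.
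\end{theorem}

\subsection{A matching example}

Let $\M=\R^3$ with the Euclidean metric and $R_x(\bv)=x+\bv$. Give $\Omega=\{+,-\}\times\{1,-1\}$ the uniform measure, and consider the strata
\begin{equation}\label{eq-strata}
\Omega_1=\{(+,1),(-,-1)\},\qquad\Omega_2=\{(+,-1),(-,1)\}.
\end{equation}
Let $\tau^*$ be the first time at which the third coordinate of $x_t$ is at least $6$.

\begin{theorem}\label{THM-example}
There are $C^\infty$ functions $f_\omega:\R^3\to\R$ with Lipschitz gradients, a $C^\infty$ function $\rho$ with $\rho(0)=0$, and constants $\kappa\in(0,1]$ and $C$ with the following properties. Assumption \ref{assumption-problem} holds with $H(x,\omega)=\nabla f_\omega(x)$, $F=\frac14\sum_\omega f_\omega$, $\rho_0=1$ and $\rho_1=2$. Consider any descent as in Assumption \ref{assumption-descent} with $\g_0\leq\kappa$, where $\g_t$ may be a measurable function of $\nu_0,\dots,\nu_{t-1}$.
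\begin{enumerate}[1.]
\item We have $\tau\leq\tau^*$, and $\|\bg_t\|\leq C$ for all $t$. On every run with $\tau^*<\infty$ and $\sum_t\g_t=\infty$, we have $\|x_t\|\to\infty$.
\item If each $\nu_t$ is homogeneous with factor $v_t\leq\frac12$, then $\E\sum_{t<\tau^*}\g_t^3v_t\leq C$.
\item If each $\nu_t$ is a proportional stratified batch of even size $b_t$ for the strata \eqref{eq-strata}, then $\E\sum_{t<\tau^*}\g_t^2/b_t\leq C$.
\item If sampling is uniform with repetitions, $b_t\geq2$ for all $t$, and the rates are deterministic with $\sum_t\g_t^2=\infty$, then $\Prob(\tau^*<\infty)>0$.
\end{enumerate}
The functions $f_\omega$ can be chosen bounded below. In a second version of the example, they are instead chosen so that, on the runs in part 1, $F(x_t)\to-\infty$ and $\|\nabla F(x_t)\|\geq1$ for $t\geq\tau^*$.
\end{theorem}

\begin{proposition}\label{prop-C2}
Let $0<\vartheta<1$. There is a problem on $\R^3$ satisfying Assumption \ref{assumption-problem}, with smooth $H$ and $\rho$ and a $C^2$ retraction, for which the following holds. Under Assumption \ref{assumption-descent}, uniform sampling with repetitions at batch size two gives $\tau<\infty$ almost surely whenever $\g_0\leq\kappa$ and $\sum_t\g_t^{2+\vartheta}=\infty$.
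\end{proposition}

\subsection{Thresholds for batch forming schemes}

As in \cite[Proposition 2.13]{Wu}, we allow a given sequence of rates to be divided by a large constant $\vf$. Fix a scheme, batch sizes $b_t$ and positive non-increasing rates $\g_t$. Call this schedule \emph{safe} if the descent with rates $\g_t/\vf$ satisfies
\[
\lim_{\vf\to\infty}\Prob(\tau=\infty)=1
\]
for every problem as in Assumption \ref{assumption-problem} with $\rho$ and $R$ of class $C^3$, and every $x_0$ with $\rho(x_0)<\rho_1$. For stratified sampling we require this for all admissible strata. Call the schedule \emph{surely safe} if, in each such case, the probability equals $1$ for all large $\vf$.

\begin{corollary}\label{cor-thresholds}
Let $b_t\geq2$ for all $t$.
\begin{enumerate}[1.]
\item For uniform sampling with repetitions, the schedule is safe if and only if $\sum_t\g_t^3/b_t<\infty$. It is surely safe if and only if $\sum_t\g_t^2<\infty$.
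\item For uniform sampling without repetitions from $N$ samples, where $4$ divides $N$, the schedule is safe if and only if $\sum_t\g_t^3(N-b_t)<\infty$.
\item For proportional stratified sampling with even $b_t$, the schedule is safe if and only if $\sum_t\g_t^2/b_t<\infty$.
\end{enumerate}
If one of these schedules is not safe, then $\|x_t\|\to\infty$ almost surely in the example of Theorem \ref{THM-example}, for every $\vf\geq\g_0/\kappa$. Here each sample is listed $N/4$ times in case 2, and the strata \eqref{eq-strata} are used in case 3.
\end{corollary}

For instance, let $\g_t=(t+1)^{-p}$ and $b_t\asymp(t+1)^q$ with $p,q\geq0$. The condition for safety is $3p+q>1$ in case 1 and $2p+q>1$ in case 3.

\begin{corollary}\label{cor-examples}
Consider the example of Theorem \ref{THM-example} with $x_0=0$ and $\g_0\leq\min\{\kappa,\g_*\}$.
\begin{enumerate}[1.]
\item Let the rate $\g$ and the even batch size $b$ be constant. Then $\E\tau\asymp b/\g^3$ for uniform sampling with repetitions, and $\E\tau\asymp b/\g^2$ for proportional sampling from the strata \eqref{eq-strata}. The implied constants do not depend on $\g$ or $b$.
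\item Sample without repetitions, with non-increasing rates such that $\sum_t\g_t^3=\infty$. The iterates stay in $K$ if $b_t\equiv1$, and also if $b_t\equiv4$. But for almost every sequence $\{b_t\}$ in $\{1,4\}$, with respect to fair coin tossing, $\|x_t\|\to\infty$ almost surely.
\item Take the second version of the example, sample with repetitions, and use the adaptive rates of \cite{LO} and \cite[Theorem 2.5]{Wu},
\[
\g_t=\frac{\alpha}{\left(\beta+\sum_{j<t}\|\bg_j\|^2\right)^{\frac12+\ve}},\qquad\alpha,\beta>0,\quad0<\ve\leq\tfrac12.
\]
At batch size one, $F(x_t)$ converges and $\nabla F(x_t)\to0$ almost surely. At batch size two, both conclusions fail with probability at least $1-C/(\beta\g_0^3)$, where $C$ depends only on the example.
\end{enumerate}
\end{corollary}

In part 3 one can fix $\g_0$ as small as one likes and then let $\beta\to\infty$.

\section{Proofs}\label{sec-proofs}

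We write $\E_t$ for expectation conditioned on $\nu_0,\dots,\nu_{t-1}$. The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on the rates or the batches. Two elementary facts are used repeatedly. First, by polarization, a homogeneous batch satisfies
\begin{equation}\label{eq-polar}
\E\big(\nu(h)\nu(h')\big)=(1-v)\,\mu(h)\mu(h')+v\,\mu(hh').
\end{equation}
Second, if $\g_t$ is positive and non-increasing and $y_s,\dots,y_n$ lie in an interval of length $L$, then summation by parts gives
\begin{equation}\label{eq-Abel}
\Big|\sum_{t=s}^{n-1}\g_t(y_{t+1}-y_t)\Big|\leq\g_sL.
\end{equation}

\subsection{The proof of Theorem \ref{THM-upper}}

Put $a=\max\{\rho_0,\rho(x_0)\}$ and $\Delta=\rho_1-a>0$. Let $A$ bound $\|H\|$ over $K$. We take $\g_*\leq\min\{1,\kappa\}$ and decrease it finitely many times below. Up to and including time $\tau$, the iterates lie in the compact set $\{R_x(\bv)\mid x\in K,\ \|\bv\|\leq A\}$. All Taylor estimates are uniform over these pairs $(x,\bv)$.

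For $t<\tau$, write $G_t=\nabla F(x_t)$ and $\bd_t=\bg_t-G_t$. Applying Definition \ref{def-batch} to the coordinates of $H(x_t,\bullet)$ in an orthonormal basis, we get
\begin{equation}\label{eq-noise}
\E_t\bd_t=0,\qquad\E_t\|\bd_t\|^2\leq A^2v_t.
\end{equation}
If also $\rho(x_t)\geq a$, then $\ip{\nabla\rho(x_t)}{\bg_t}\geq0$ by \eqref{eq-conf-2}. Hence
\begin{equation}\label{eq-crude}
\rho(x_{t+1})-\rho(x_t)\leq C\g_t^2\|\bg_t\|^2.
\end{equation}

\begin{lemma}\label{lemma-step}
Let $k=2$ in the setting of part 1 and $k=3$ in that of part 2. There are a constant $C_0$ and martingale differences $m_t$ with $\E m_t^2\leq C\g_t^4v_t$ such that, whenever $t<\tau$ and $\rho(x_t)\geq a$,
\[
\rho(x_{t+1})-\rho(x_t)\leq C_0\g_t\big(F(x_t)-F(x_{t+1})\big)+m_t+C\g_t^k\|\bd_t\|^2.
\]
\end{lemma}

\begin{proof}
We first find variables $\xi_t$, defined for $t<\tau$, with $\E_t\xi_t=0$ and $\E_t\xi_t^2\leq Cv_t$, such that at the times in question
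\begin{equation}\label{eq-step}
\rho(x_{t+1})-\rho(x_t)\leq\g_t^2\xi_t+C_1\g_t^2\|G_t\|^2+C\g_t^k\|\bd_t\|^2.
\end{equation}
For $k=2$, take $\xi_t=0$ and use \eqref{eq-crude}.

For $k=3$, let $Q(\bv)=\frac12\Hess(\rho\circ R_{x_t})|_{\mathbf0}(\bv,\bv)$, and abbreviate $H=H(x_t,\bullet)$. Integrate \eqref{eq-conf-2} with $s=0$ against $\nu_t$. Since $\g_tv_t\leq\kappa$, this gives
\[
\ip{\nabla\rho(x_t)}{\bg_t}\geq\kappa\,\nu_t(\max\{0,Q(H)\})\geq\g_tv_t\,\nu_t(Q(H)).
\]
As $\rho\circ R$ is $C^3$ and $\|\bg_t\|\leq A$, Taylor's theorem yields
\[
\rho(x_{t+1})-\rho(x_t)\leq\g_t^2\zeta_t+C\g_t^3\|\bg_t\|^2,\qquad\text{where }\zeta_t=Q(\bg_t)-v_t\,\nu_t(Q(H)).
\]
By \eqref{eq-polar}, $\E_tQ(\bg_t)=(1-v_t)Q(G_t)+v_t\,\mu(Q(H))$. Therefore
\[
\E_t\zeta_t=(1-v_t)Q(G_t)\leq C\|G_t\|^2.
\]
This cancellation is the only use of homogeneity. Moreover $|\zeta_t-Q(G_t)|\leq C(\|\bd_t\|+v_t)$, so the conditional variance of $\zeta_t$ is at most $Cv_t$. Thus \eqref{eq-step} holds with $\xi_t=\zeta_t-\E_t\zeta_t$.

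Next, integrating the $R$-Lipschitz inequality along the step gives, for some constant $L$,
\[
F(x_{t+1})\leq F(x_t)-\g_t\|G_t\|^2-\g_t\ip{G_t}{\bd_t}+L\g_t^2\big(\|G_t\|^2+\|\bd_t\|^2\big).
\]
If $L\g_*\leq\frac12$, it follows that
\[
\g_t^2\|G_t\|^2\leq2\g_t\big(F(x_t)-F(x_{t+1})\big)-2\g_t^2\ip{G_t}{\bd_t}+2L\g_t^3\|\bd_t\|^2.
\]
Insert this in \eqref{eq-step}. The lemma follows with $C_0=2C_1$, with $m_t=\g_t^2(\xi_t-2C_1\ip{G_t}{\bd_t})$ for $t<\tau$, and with $m_t=0$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM-upper}]
Suppose that $\tau\leq T$. Let $s$ be the least time such that $\rho(x_t)\geq a$ for all $s\leq t\leq\tau$. Either $s=0$ or $\rho(x_{s-1})<a$. In both cases $\rho(x_s)\leq a+C\g_0$. So, for small $\g_*$,
\[
\rho(x_\tau)-\rho(x_s)>\Delta/2.
\]
If $\sum_t\g_t^2\leq\g_*^2$ and $\g_*$ is small, this contradicts \eqref{eq-crude}. This proves part 3.

For parts 1 and 2, put $M_n=\sum_{t<n}m_t$. Sum Lemma \ref{lemma-step} over $s\leq t<\tau$ and use \eqref{eq-Abel}:
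\[
\frac\Delta2<C\g_0+2\max_{n\leq T}|M_n|+C\sum_{t<\min\{\tau,T\}}\g_t^k\|\bd_t\|^2.
\]
We may assume that the first term on the right is at most $\Delta/4$. Then one of the other two is at least $\Delta/8$. By Doob's inequality, this has probability at most $C\sum_{t<T}\g_t^4v_t$ for the second term. By \eqref{eq-noise} and Markov's inequality, it has probability at most $C\sum_{t<T}\g_t^kv_t$ for the third.
\end{proof}

\subsection{The proof of Theorem \ref{THM-surfaces}}

\begin{proof}
The critical values of a $C^2$ function on a manifold of dimension at most two have measure zero \cite{Morse}. Those that $\rho$ attains on $K$ form a compact set. So there are numbers $\max\{\rho_0,\rho(x_0)\}<c_1<c_2<\rho_1$ such that $\nabla\rho\neq0$ on the compact band $B=\{c_1\leq\rho\leq c_2\}$. We show that $\{\rho\leq c_2\}$ is invariant. If $\kappa'$ is small, a step from $\{\rho\leq c_1\}$ ends in $\{\rho\leq c_2\}$. It remains to show that a step from $x\in B$ does not increase $\rho$.

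Put $n=\|\nabla\rho(x)\|$. Use orthonormal coordinates $(p,q)$ on $T_x\M$ with the $q$-axis pointing along $-\nabla\rho(x)$. In dimension one, set $p=0$. Let $\phi=\rho\circ R_x-\rho(x)$. By compactness there is an $r>0$, independent of $x\in B$, such that
\begin{equation}\label{eq-slope}
-1.1\,n\leq\partial_q\phi\leq-0.9\,n\quad\text{on the ball of radius }r.
\end{equation}
Let $A>0$ bound $\|H\|$ over $K$, and let $\g\leq\kappa'\leq\min\{\kappa/20,\ r/(2A)\}$.

For $\bg\in C_x$, write $-\bg=(p,q)=\sum_iw_i(p_i,q_i)$ as a convex combination of vectors $(p_i,q_i)=-H(x,\omega_i)$. By \eqref{eq-conf-2}, every $q_i$ is non-negative. If $p=0$, then $\phi(0,\g q)\leq0$ by \eqref{eq-slope}. Otherwise we may assume that $p>0$. The indices with $p_i\geq p/2$ contribute at least $p/2$ to $\sum w_ip_i$ and at most $q$ to $\sum w_iq_i$. So one of them satisfies $q_i/p_i\leq2q/p$. For this index put $s=\g p/p_i$. Then $s\leq2\g\leq\kappa/10$ and $sq_i\leq2\g q$. Taylor's theorem and \eqref{eq-conf-2} give
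\[
\phi(\g p,sq_i)=\phi(sp_i,sq_i)\leq-nsq_i(1-s/\kappa)\leq-0.9\,nsq_i.
\]
By \eqref{eq-slope}, $\phi(\g p,0)\leq0.2\,nsq_i\leq0.4\,n\g q$. By \eqref{eq-slope} again, $\phi(\g p,\g q)\leq-0.5\,n\g q\leq0$.
\end{proof}

\subsection{The construction for Theorem \ref{THM-example}}

The idea is to build the part of the boundary of $K$ that crosses a curve of stationary points out of doubly ruled surfaces. Each sample moves the iterate along a ruling, so it stays on its surface. An average of the two ruling directions leaves the surface at second order.

In cylindrical coordinates $(r,\theta,\zeta)$ with $r>1$ and $|\theta|<\pi$, set
\[
u_\pm=\frac1{\sqrt2}\Big(\zeta+\sqrt{r^2-1}-\arccos\frac1r\pm\theta\Big),\qquad w=\zeta-\sqrt{r^2-1}.
\]
The level sets of $w$ are pieces of one-sheeted hyperboloids. In the orthonormal cylindrical frame,
\begin{gather*}
\nabla u_\pm=\frac1{\sqrt2}\Big(\frac{\sqrt{r^2-1}}r,\ \pm\frac1r,\ 1\Big),\qquad\nabla w=\Big(-\frac r{\sqrt{r^2-1}},\ 0,\ 1\Big),\\
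\Hess\,w=\mathrm{diag}\big((r^2-1)^{-3/2},\ -(r^2-1)^{-1/2},\ 0\big).
\end{gather*}
Consequently $\|\nabla u_\pm\|=1$, $\ip{\nabla u_\pm}{\nabla w}=0$, $\ip{\nabla u_+}{\nabla u_-}=1-r^{-2}$, and
\[
\Hess\,w(\nabla u_\pm,\nabla u_\pm)=0,\qquad\Hess\,w(\nabla u_+,\nabla u_-)=\frac1{r^2\sqrt{r^2-1}}>0.
\]

Choose new Cartesian coordinates $x=(\bar x,z)\in\R^2\times\R$, centered at a point with $r=\sqrt2$, with the $z$-axis pointing along $\nabla w$ there. Subtract constants so that $u_\pm(0)=w(0)=0$, and multiply $w$ by a positive constant so that $\|\nabla w(0)\|=1$. The vectors $\ba_\pm=\nabla u_\pm(0)$ are unit vectors in the $\bar x$-plane with $\ip{\ba_+}{\ba_-}=\frac12$. Put $J_0=\Hess\,w|_0(\ba_+,\ba_-)>0$.

Let $B_n$ be the open ball of radius $n$ about $0$. Fix a smooth function $\chi$ that equals $1$ on $B_5$ and has support in $B_6$. For small $\delta>0$, define functions on $\R^3$ by
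\begin{gather*}
U_\pm(x)=\ip{\ba_\pm}x+\chi(x)\big(\delta^{-1}u_\pm(\delta x)-\ip{\ba_\pm}x\big),\\
Z(x)=z+\chi(x)\big(\delta^{-1}w(\delta x)-z\big),\qquad V=U_+^2+U_-^2.
\end{gather*}
From now on $C$, $c$ and the constants in $O(\cdot)$ do not depend on $\delta$, until $\delta$ is fixed in Lemma \ref{lemma-drift}. The number $\kappa$ is chosen after $\delta$.

The differences $U_\pm-\ip{\ba_\pm}x$ and $Z-z$ vanish outside $B_6$ and are $O(\delta)$ in $C^3(\R^3)$. On $B_5$, the third derivatives of $Z$ are $O(\delta^2)$, and
\begin{gather}
\|\nabla U_\pm\|=1,\qquad\ip{\nabla U_\pm}{\nabla Z}=0,\qquad\Hess\,Z(\nabla U_\pm,\nabla U_\pm)=0,\label{eq-exact}\\
J:=\Hess\,Z(\nabla U_+,\nabla U_-)=\delta J_0+O(\delta^2).\label{eq-J}
\end{gather}
The first identity in \eqref{eq-exact} implies that the integral curves of $\nabla U_\pm$ in $B_5$ are straight segments. The second implies that $Z$ is constant on them.

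The Gram matrix of $\ba_+,\ba_-$ has eigenvalues $\frac12$ and $\frac32$. So, for small $\delta$,
\begin{gather}
V\leq\|\nabla V\|^2\leq8V,\qquad\tfrac12\leq\|\nabla Z\|^2\leq2\qquad\text{on }\R^3,\label{eq-sizes}\\
\{|Z|\leq3,\ V\leq7\}\subset B_5,\qquad E:=\{|Z|\leq3,\ V\leq1\}\subset B_4.\label{eq-inclusions}
\end{gather}

Fix three smooth functions on $\R$, independently of $\delta$.
\begin{itemize}
\item $\psi$ vanishes on $(-\infty,0]$, $0<\psi'\leq1$ on $(0,\infty)$, and $\psi'=1$ on $[1,\infty)$.
\item $q$ takes values in $[1,2]$, $|q'|\leq1$, $zq'(z)<0$ for $0<|z|\leq2$, and $q'(z)=0$ for $|z|\geq3$.
\item $\sigma'=0$ on $[-2,2]$, $0<\sigma'\leq1$ elsewhere, and $\sigma''$ is bounded. In the first version of the example $\sigma$ is bounded. In the second, $\sigma'=1$ on $[3,\infty)$.
\end{itemize}
For $\omega=(i,y)\in\Omega$, define
\[
f_\omega=\tfrac12(U_i-y)^2+3\psi\big(V-q(Z)\big)-\sigma(Z),\qquad\rho=Z^2+\psi(V-4).
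\]
Each $f_\omega$ has bounded Hessian, and it is bounded below in the first version. The function $\rho$ has compact sublevel sets and $\rho(0)=0$. Put $\lambda=3\psi'(V-q(Z))\geq0$. Then $\lambda=0$ where $V\leq1$, and $\lambda=3$ where $V\geq3$. Writing $q'$ and $\sigma'$ for $q'(Z)$ and $\sigma'(Z)$, we have
\begin{align}
H(x,\omega)&=(U_i-y)\nabla U_i+\lambda\nabla V-(\lambda q'+\sigma')\nabla Z,\label{eq-H}\\
\nabla F(x)&=(\tfrac14+\lambda)\nabla V-(\lambda q'+\sigma')\nabla Z.\label{eq-gradF}
\end{align}

\begin{lemma}\label{lemma-conf}
For all small $\kappa>0$, $\rho$ is a $\kappa$-confinement of $H$ with levels $1$ and $2$. Moreover $K\subset B_5$.
\end{lemma}

\begin{proof}
On $K$ we have $|Z|\leq\sqrt2$ and $V\leq7$. So $K\subset B_5$, and $\sigma'=0$ on $K$. Condition \eqref{eq-conf-1} holds for small $\kappa$ by compactness.

Let $1\leq\rho(x)\leq2$ and $H=H(x,\omega)$. By \eqref{eq-exact} and \eqref{eq-H},
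\[
\ip{\nabla\rho}H=-2Zq'(Z)\,\lambda\|\nabla Z\|^2+\psi'(V-4)\ip{\nabla V}H.
\]
The first term is non-negative, and it is at least $c\lambda$ if $Z^2\geq\frac12$. If $V\geq3$, then $\lambda=3$ and $|U_i-y|\leq2\sqrt V\leq2\|\nabla V\|$, so $\ip{\nabla V}H\geq\|\nabla V\|^2\geq3$. Thus the second term is non-negative, and it is at least $c\lambda$ if $\psi(V-4)\geq\frac12$. Since $\rho(x)\geq1$, one of these two cases occurs. Hence
\[
\ip{\nabla\rho}H\geq c\lambda.
\]
To obtain \eqref{eq-conf-2} for small $\kappa$, it now suffices to show that
\begin{equation}\label{eq-Hess-lambda}
\big|\Hess\,\rho|_{x-sH}(H,H)\big|\leq C\lambda
\end{equation}
for all sufficiently small $s\geq0$, uniformly in $x$. This is clear if $V(x)\geq3$, as then $\lambda=3$. Suppose that $V(x)\leq3$, and put $H^0=(U_i(x)-y)\nabla U_i(x)$. For small $|s|$, the point $x-sH^0$ lies in $B_5\cap\{V<4\}$, where $\rho=Z^2$, and it moves along an integral curve of $\nabla U_i$. So $\rho(x-sH^0)$ is constant in $s$, and $\Hess\,\rho|_{x-sH^0}(H^0,H^0)=0$. Since $\|H-H^0\|\leq C\lambda$ and $\rho$ is smooth, \eqref{eq-Hess-lambda} follows.
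\end{proof}

\begin{lemma}\label{lemma-trap}
Let $D=\{\|\bar x\|\leq7,\ |z|\leq7\}$. If $\kappa$ is small, then $x_t\in D$ for all $t\leq\tau^*$. Moreover, part 1 of Theorem \ref{THM-example} and the statement about its second version hold.
\end{lemma}

\begin{proof}
Outside $B_6$, the functions $U_\pm$ and $Z$ are linear. If $|z|\geq6$, the third component of every $H(x,\omega)$ is $-\sigma'(z)\in[-1,0)$. It follows that $\|H\|\leq C$ on the cylinder $\{\|\bar x\|\leq7\}$. For small $\kappa$, steps from this cylinder have length at most $1$.

If $\|\bar x\|\geq6$, the $\bar x$-component $\bar H$ of $H(x,\omega)$ satisfies
\[
\ip{\bar x}{\bar H}=(U_i-y)U_i+6V\geq2\|\bar x\|^2,\qquad\|\bar H\|\leq C\|\bar x\|.
\]
Both inequalities pass to convex combinations. So, for small $\kappa$, a step from such a point does not increase $\|\bar x\|$. By induction, $\|\bar x_t\|\leq7$ and $z_t\geq-7$ for all $t$. Also $z_t\leq7$ for $t\leq\tau^*$. We have $\tau\leq\tau^*$ because $K\subset B_5$.

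From time $\tau^*$ on, $z_{t+1}=z_t+\g_t\sigma'(z_t)$. Since $\sigma'$ is continuous and positive on $[6,\infty)$, the condition $\sum\g_t=\infty$ forces $z_t\to\infty$. At these times $F(x_t)+\sigma(z_t)$ is bounded and $\|\nabla F(x_t)\|\geq\sigma'(z_t)$. This gives the statement about the second version.
\end{proof}

\subsection{The proof of Theorem \ref{THM-example}}

For a point $x$ and a batch $\nu$, put
\[
\phi_\pm(i,y)=(U_\pm(x)-y)\,\mathbf1_{\{i=\pm\}},\qquad h_\pm=\nu(\phi_\pm).
\]
Then $\E h_\pm=U_\pm/2$ and $\phi_+\phi_-=0$. The product $h_+h_-$ vanishes for a single sample, and it measures how much a batch mixes the two rulings. We consider two classes of batches.
\begin{itemize}
\item[(B2)] $\nu$ has variance factor $v$, and $\E(h_+h_-)\geq v/5-V(x)$ for every $x\in E$.
\item[(B3)] $\nu$ is homogeneous with factor $v\leq\frac12$.
\end{itemize}
Let $X=U_++U_-$ and $Y=U_+-U_-$, so that $X^2+Y^2=2V$. With $\ell=\delta J_0/16$, define
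\[
\Phi=Z-V^3,\qquad\Psi_2=-V,\qquad\Psi_3=\frac\ell{10}\,(3X^2-22Y^2).
\]

\begin{lemma}\label{lemma-drift}
One can choose $\delta>0$, and then $\kappa,c_*>0$, so that the following holds. Let $k\in\{2,3\}$, let $\nu$ satisfy \textup{(B$k$)}, and let $x\in D$ and $0<\g\leq\kappa$. Put $W=\Phi+\g\Psi_k$ and $\bg=\nu(H(x,\bullet))$. Then
\[
\E\,W(x-\g\bg)-W(x)\geq c_*\g^kv.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: points outside $E$.} On $D$ we have $\ip{\nabla V}{\nabla Z}=O(\delta)$. By \eqref{eq-gradF} and \eqref{eq-sizes},
\begin{align*}
-\ip{\nabla\Phi}{\nabla F}&=3V^2(\tfrac14+\lambda)\|\nabla V\|^2+(\lambda q'+\sigma')\|\nabla Z\|^2+O(\delta)\\
&\geq\tfrac34V^3+\lambda(3V^3-2)+\tfrac12\sigma'-C\delta.
\end{align*}
The term containing $\lambda$ is non-negative, because $\lambda>0$ implies $V>1$. On $D\setminus E$, either $V>1$ or $3<|Z|\leq8$. So the right side is at least $c$ there when $\delta$ is small. Hence
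\[
\E\,W(x-\g\bg)-W(x)\geq c\g-C\g^2\qquad\text{for }x\in D\setminus E,
\]
which suffices when $\kappa$ is small.

\emph{Step 2: reduction on $E$.} Let $x\in E$. Then $\lambda=0$, so
\[
x-\g\bg=x^++\g\sigma'\nabla Z(x),\qquad\text{where }x^+=x-\g\big(h_+\nabla U_+(x)+h_-\nabla U_-(x)\big).
\]
At points within $O(\g)$ of $x$, the derivative of $W$ in the direction $\nabla Z(x)$ equals $\|\nabla Z(x)\|^2+O(\g)$, by \eqref{eq-exact}. It is positive for small $\kappa$. As $\sigma'\geq0$, we get $W(x-\g\bg)\geq W(x^+)$.

It remains to bound $\mathcal LW$ from below, where $\mathcal Lf=\E f(x^+)-f(x)$. We have $|h_+|+|h_-|\leq2$, so by \eqref{eq-inclusions} the segment from $x$ to $x^+$ lies in $B_5$ when $\kappa\leq\frac12$. Also
\begin{equation}\label{eq-moments}
\E(x^+-x)=-\tfrac\g4\nabla V,\qquad\E(h_+^2+h_-^2)\leq C(V+v).
\end{equation}

\emph{Step 3: the function $\Phi$.} By \eqref{eq-exact}, the linear term and the two pure quadratic terms in the Taylor expansion of $Z(x^+)$ vanish. The third derivatives of $Z$ on $B_5$ are $O(\delta^2)$. Thus
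\begin{equation}\label{eq-LZ}
\mathcal LZ=\g^2J\,\E(h_+h_-)+O\big(\delta^2\g^3(V+v)\big).
\end{equation}
By \eqref{eq-sizes}, the Hessian of $V^3$ is $O(V^2)$ on $B_5$. On the segment, $V$ is at most $C(V(x)+\g^2)$. So \eqref{eq-moments} gives
\[
-\mathcal L(V^3)\geq\tfrac34\g V^3-C_2\g^2(V^2+\g^4)(V+v)
\]
for some constant $C_2$. For small $\kappa$ we have $C_2\g^2V^3\leq\frac14\g V^3$. The term $C_2\g^2V^2v$ is at most $\frac12\g V^3$ if $V\geq2C_2\g$, and at most $4C_2^3\g^4v$ otherwise. Therefore
\begin{equation}\label{eq-LV3}
-\mathcal L(V^3)\geq-C\g^4(V+v).
\end{equation}

\emph{Step 4: the class \textup{(B2)}.} By \eqref{eq-moments} and \eqref{eq-sizes},
\[
\g\,\mathcal L\Psi_2\geq\tfrac14\g^2V-C\g^3(V+v).
\]
For small $\delta$, \eqref{eq-J} gives $\frac12\delta J_0\leq J\leq2\delta J_0$. Adding \eqref{eq-LZ} and \eqref{eq-LV3}, we obtain
\[
\mathcal LW\geq\g^2v\Big(\frac{\delta J_0}{10}-C\g\Big)+\g^2V\Big(\frac14-2\delta J_0-C\g\Big).
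\]
This is at least $c\delta\g^2v$ if $\delta$ is small and $\kappa$ is small compared with $\delta$.

\emph{Step 5: the class \textup{(B3)}.} We have $\mu((\phi_+\pm\phi_-)^2)=1+V/2$. So \eqref{eq-polar} gives
\[
\E(h_+h_-)=\frac{1-v}4\,U_+U_-=\frac{1-v}{16}\,(X^2-Y^2),\qquad\E(h_+\pm h_-)^2=v+O(V).
\]
Put $\Theta=V+\g v$. Since $\frac12\leq1-v\leq1$, it follows from \eqref{eq-J} and \eqref{eq-LZ} that
\begin{equation}\label{eq-LZ3}
\mathcal LZ\geq\ell\g^2\big(\tfrac12X^2-Y^2\big)-C\delta^2\g^2\Theta.
\end{equation}
Next, $\ip{\nabla X}{\nabla U_\pm}=\frac32+O(\delta)$ and $\ip{\nabla Y}{\nabla U_\pm}=\pm\frac12+O(\delta)$. On $B_5$, the Hessians of $X^2$ and $Y^2$ differ by $O(\delta)$ from $2(\ba_++\ba_-)^{\otimes2}$ and $2(\ba_+-\ba_-)^{\otimes2}$. Taylor's theorem with second order remainder therefore yields
\begin{align*}
\mathcal L(X^2)&=-\tfrac32\g X^2+\tfrac94\g^2v+O\big((\delta+\g)\g\Theta\big),\\
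\mathcal L(Y^2)&=-\tfrac12\g Y^2+\tfrac14\g^2v+O\big((\delta+\g)\g\Theta\big).
\end{align*}
Hence
\[
\g\,\mathcal L\Psi_3=\ell\g^2\big(-\tfrac9{20}X^2+\tfrac{11}{10}Y^2+\tfrac18\g v\big)+O\big(\delta(\delta+\g)\g^2\Theta\big).
\]
Add \eqref{eq-LV3} and \eqref{eq-LZ3}, and note that $\g^4(V+v)\leq\g^3\Theta$. We get
\begin{align*}
\mathcal LW&\geq\ell\g^2\big(\tfrac1{20}X^2+\tfrac1{10}Y^2+\tfrac18\g v\big)-C(\delta^2+\g)\g^2\Theta\\
&\geq\g^2\Theta\Big(\frac{\delta J_0}{160}-C\delta^2-C\g\Big).
\end{align*}
This is at least $c\delta\g^3v$ if $\delta$ is small and $\kappa$ is small compared with $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM-example}]
Fix $\delta$ and $\kappa\leq1$ so that Lemmas \ref{lemma-conf}, \ref{lemma-trap} and \ref{lemma-drift} hold. Only parts 2, 3 and 4 remain.

Suppose that all $\nu_t$ satisfy (B$k$), and let $n=\min\{\tau^*,T\}$. Since $x_t$ and $\g_t$ are determined by the earlier batches, Lemma \ref{lemma-drift} applies conditionally at every time $t<\tau^*$. Thus
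\[
c_*\,\E\sum_{t<n}\g_t^kv_t\leq\E\big(\Phi(x_n)-\Phi(x_0)\big)+\E\sum_{t<n}\g_t\big(\Psi_k(x_{t+1})-\Psi_k(x_t)\big).
\]
By Lemma \ref{lemma-trap} and \eqref{eq-Abel}, the right side is at most the sum of the oscillations of $\Phi$ and $\Psi_k$ on $D$. Letting $T\to\infty$, we get
\begin{equation}\label{eq-budget}
\E\sum_{t<\tau^*}\g_t^kv_t\leq C.
\end{equation}
For $k=3$ this is part 2.

For part 3, we check (B2) with $v=1/b$. The means of $(\phi_+,\phi_-)$ on the two strata are $\frac12(U_+-1,U_-+1)$ and $\frac12(U_++1,U_--1)$. As $\phi_+\phi_-=0$, the covariance of $\phi_+$ and $\phi_-$ on a stratum is minus the product of their means. There are $b/2$ samples from each stratum, each of weight $1/b$. So
\begin{align*}
\E(h_+h_-)&=\frac{U_+U_-}4-\frac{(U_+-1)(U_-+1)+(U_++1)(U_--1)}{8b}\\
&=\frac{1-v}4\,U_+U_-+\frac v4\ \geq\ \frac v4-\frac V8.
\end{align*}
Now \eqref{eq-budget} with $k=2$ gives part 3.

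For part 4, consider the following auxiliary batch of size $b\geq2$. Choose $(i,y)\in\Omega$ uniformly, and average $\lfloor b/2\rfloor$ copies of $(i,y)$ and $\lceil b/2\rceil$ copies of $(-i,y)$. Its mean is $\mu$, so it is a batch with variance factor $1$. On $E$ it satisfies
\[
\E(h_+h_-)=\frac{\lfloor b/2\rfloor\lceil b/2\rceil}{b^2}\,(1+U_+U_-)\geq\frac29\Big(1-\frac V2\Big),
\]
so (B2) holds with $v=1$. If $\sum\g_t^2=\infty$, then \eqref{eq-budget} shows that $\tau^*<\infty$ almost surely for the auxiliary batches of sizes $b_t$. In particular, some finite sequence of their outcomes leads to $z\geq6$. This sequence has positive probability under uniform sampling with repetitions.
\end{proof}

\subsection{The proof of Proposition \ref{prop-C2}}

\begin{proof}
Define $f_\omega$ and $\rho$ as above, but from the linear functions $U_\pm=\ip{\ba_\pm}x$ and $Z=z$. Let $\mathbf e$ be the unit vector along the $z$-axis. For $\bv=p_+\ba_++p_-\ba_-+p_0\mathbf e$, put
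\[
P(\bv)=p_+^2p_-^2\,(p_+^2+p_-^2)^{\frac\vartheta2-1},\qquad R_x(\bv)=x+\bv+P(\bv)\,\mathbf e,
\]
with $P=0$ when $p_+=p_-=0$. As a function of $(p_+,p_-)$, $P$ is smooth away from $0$ and homogeneous of degree $2+\vartheta$. So it is $C^2$, and $R$ is a retraction. Also, $P$ is even and non-negative, and it vanishes on the multiples of $\ba_\pm$.

The second derivative in $s$ of
\[
\rho(R_x(-s\bv))=\rho\big(x-s\bv+s^{2+\vartheta}P(\bv)\mathbf e\big)
\]
is locally Lipschitz in $\bv$, uniformly for $s\in[0,1]$ and $x\in K$. Since $P(H^0)=0$, the proof of Lemma \ref{lemma-conf} goes through. The added term does not change $\bar x$, and it increases $z$ by $O(\g^{2+\vartheta})$. So $x_t\in D$ for $t\leq\tau^*$ as before, and Step 1 of Lemma \ref{lemma-drift} still applies to $\Phi$.

For $x\in E$, a step increases $z$ by at least $\g^{2+\vartheta}P(\bg)$, and $\bg$ has coordinates $p_\pm=h_\pm$. Choose labels $y_\pm$ with $|U_\pm(x)-y_\pm|\geq1$. With probability $\frac18$ the batch consists of $(+,y_+)$ and $(-,y_-)$, and then $\frac12\leq|h_\pm|\leq1$. So $\E P(\bg)\geq c$. Since $V$ does not depend on $z$, \eqref{eq-LV3} bounds the expected change of $-V^3$ below by $-C\g^4$.

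Hence, for small $\kappa$, every step from $D$ increases $\Phi$ by at least $c\g^{2+\vartheta}$ in expectation. Summing gives $\E\sum_{t<\tau^*}\g_t^{2+\vartheta}\leq C$. Therefore $\tau\leq\tau^*<\infty$ almost surely.
\end{proof}

\subsection{The proofs of Corollaries \ref{cor-thresholds} and \ref{cor-examples}}

\begin{proof}[Proof of Corollary \ref{cor-thresholds}]
In cases 1 and 3 we have $v_t=1/b_t$. In case 2, $v_t=\frac{N-b_t}{b_t(N-1)}$ is comparable to $N-b_t$, with constants depending on $N$. So each stated condition is sufficient, by Theorem \ref{THM-upper} applied to the rates $\g_t/\vf$.

Conversely, suppose that the series governing safety diverges. Then $\sum\g_t=\infty$, since the rates are bounded. In cases 1 and 2 the batches are homogeneous with $v_t\leq\frac12$. In case 2 this remains true after identifying the $N/4$ copies of each sample. Parts 2 and 3 of Theorem \ref{THM-example} show that $\tau^*<\infty$ almost surely for every $\vf\geq\g_0/\kappa$. Its part 1 then gives $\|x_t\|\to\infty$. Finally, its part 4 shows that a surely safe schedule in case 1 must have $\sum\g_t^2<\infty$.
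\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-examples}]
For part 1, let $k=3$ for uniform sampling and $k=2$ for stratified sampling. Theorem \ref{THM-example} gives $\E\tau\leq\E\tau^*\leq Cb/\g^k$. With $C$ from Theorem \ref{THM-upper} and $T=\lfloor b/(2C\g^k)\rfloor$, we have $\Prob(\tau>T)\geq\frac12$. So $\E\tau\geq(T+1)/2\geq b/(4C\g^k)$.

For part 2, the case $b_t\equiv1$ is Theorem \ref{THM-Wu}. If $b_t\equiv4$, the descent is deterministic and $v_t=0$, so Theorem \ref{THM-upper} gives $\tau=\infty$. Now choose each $b_t\in\{1,4\}$ by an independent fair coin, and regard the coin as part of the batch. This batch is homogeneous with $v_t=\frac12$. By Theorem \ref{THM-example}, $\|x_t\|\to\infty$ almost surely. Fubini's theorem gives the statement for almost every fixed sequence $\{b_t\}$.

For part 3, the iterates stay in $K$ at batch size one, and $\g_0\leq1$ means that $\alpha\leq\beta^{\frac12+\ve}$. So \cite[Corollary 2.7]{Wu} gives the convergence. At batch size two, the adaptive rates are non-increasing and are determined by the earlier batches, so Theorem \ref{THM-example} applies. Since $\|\bg_t\|\leq C$,
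\[
\g_t\geq\frac{\g_0}{1+C^2t/\beta}.
\]
Hence $\sum_t\g_t=\infty$ and $\sum_t\g_t^3\geq c\beta\g_0^3$ on every run. Part 2 of Theorem \ref{THM-example} now gives $\Prob(\tau^*=\infty)\leq C/(\beta\g_0^3)$. On the complementary event, $F(x_t)\to-\infty$ and eventually $\|\nabla F(x_t)\|\geq1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADW} R. Aharoni, P. Duchet, B. Wajnryb, \emph{Successive projections on hyperplanes}, J. Math. Anal. Appl. 103 (1984), 134--138.

\bibitem{BT} H. H. Bauschke, T. T. Tung, \emph{On a result by Meshulam}, arXiv:2506.22553.

\bibitem{BGVV} G. Blanc, N. Gupta, G. Valiant, P. Valiant, \emph{Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process}, COLT 2020.

\bibitem{Bonnabel} S. Bonnabel, \emph{Stochastic gradient descent on Riemannian manifolds}, IEEE Trans. Automat. Control 58 (2013), 2217--2229.

\bibitem{Bottou} L. Bottou, \emph{On-line learning and stochastic approximations}, in On-line Learning in Neural Networks, Cambridge University Press, 1998.

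\bibitem{Katzenberger} G. S. Katzenberger, \emph{Solutions of a stochastic differential equation forced onto a manifold by a large drift}, Ann. Probab. 19 (1991), 1587--1628.

\bibitem{KSGYT} D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. L. K. Yamins, H. Tanaka, \emph{Neural mechanics: symmetry and broken conservation laws in deep learning dynamics}, ICLR 2021.

\bibitem{KY} H. J. Kushner, G. G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, second edition, Springer, 2003.

\bibitem{LO} X. Li, F. Orabona, \emph{On the convergence of stochastic gradient descent with adaptive stepsizes}, AISTATS 2019, arXiv:1805.08114.

\bibitem{LWA} Z. Li, T. Wang, S. Arora, \emph{What happens after SGD reaches zero loss? A mathematical framework}, ICLR 2022.

\bibitem{Meshulam} R. Meshulam, \emph{On products of projections}, Discrete Math. 154 (1996), 307--310.

\bibitem{Morse} A. P. Morse, \emph{The behavior of a function on its critical set}, Ann. of Math. 40 (1939), 62--70.

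\bibitem{MM} R. Mulayoff, T. Michaeli, \emph{Exact mean square linear stability analysis for SGD}, COLT 2024.

\bibitem{Wu} H. Wu, \emph{Convergence of Riemannian stochastic gradient descents: varying batch sizes and nonstandard batch forming}, arXiv:2604.06350.

\bibitem{XYW} C. Xu, P. Yang, H. Wu, \emph{Weighted low-rank approximation via stochastic gradient descent on manifolds}, arXiv:2502.14174.

\bibitem{YXW} P. Yang, C. Xu, H. Wu, \emph{Adaptive stochastic gradient descents on manifolds with an application on weighted low-rank approximation}, preprint.

\bibitem{ZZ} P. Zhao, T. Zhang, \emph{Accelerating minibatch stochastic gradient descent using stratified sampling}, arXiv:1405.3080.

\end{thebibliography}

\end{document}
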